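# Limits of Stable Multi-Agent Learning: The Spectral Gap and Convergence in Network Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Hussain, Leonte, Belardinelli and Piliouras proved that continuous-time Q-Learning converges in a network polymatrix game once exploration exceeds $\delta/2$ times the maximum degree, where $\delta$ bounds the non-zero-sum part of each edge. We ask how far this can be lowered on a connected network with leading adjacency eigenvalues $\lambda_1>\lambda_2$, allowing any finite number of actions and arbitrary zero-sum payoffs. The guarantee of a unique equilibrium ends at $\delta\lambda_1/4$. We show that the threshold for convergence from every interior initial condition is always strictly smaller, and equals
$$\frac{\delta}{4}\Big(\lambda_1-\Theta(\lambda_1-\lambda_2)\Big)$$
with absolute implied constants. For the lower bound we construct, on every connected network, games in which almost no trajectory converges. For the upper bound, whose constant is not explicit, we prove convergence in a range where the game need not be monotone and can have several equilibria.

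## 1 Introduction

Exploration stabilises learning in games, but it also makes agents less responsive to their rewards. It is therefore useful to know the least amount of exploration that guarantees convergence.

Hussain et al. (2023) gave a guarantee for network games. Let the interaction coefficient $\delta_S$ measure how far the edges are from being zero-sum. Then Q-Learning converges to a unique Quantal Response Equilibrium (QRE) when all exploration rates exceed $\frac12\delta_S\|G\|_\infty$, where $G$ is the adjacency matrix. The zero-sum part of the payoffs may be arbitrarily large. From simulations on stars, the authors conjectured that $\|G\|_2$ would give a better bound.

Their argument makes the game monotone, so it must stop when a second equilibrium appears. Yet a second equilibrium does not prevent learning from settling down. To find the limit of the result, one needs games in which learning does not settle, and a convergence argument that works without monotonicity.

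**Model and Contributions.** We keep their continuous-time dynamics and their parameter $\delta_S$. We fix a connected network and consider all games on it with $\delta_S\le\delta$.

First, for every exploration rate below $\frac\delta4\max\{\frac{\lambda_1+\lambda_2}{2},\frac23\lambda_1\}$, we construct a game with a unique QRE in which almost no trajectory converges. The construction uses additional, rarely played actions and large zero-sum payoffs. More generally, we give an exact variational formula for the rate below which all QREs of a game can be linearly unstable.

Second, we show that these examples have the optimal dependence on the spectral gap. For an absolute constant $c>0$, every interior trajectory converges when all rates are at least $\frac\delta4(\lambda_1-c(\lambda_1-\lambda_2))$. This is strictly below the uniqueness threshold $\delta\lambda_1/4$. We obtain $c$ by compactness and do not determine its best value.

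**Related Work.** Hussain et al. (2024) proved convergence above $\frac12\delta_S\lambda_1$ when every edge carries the same bimatrix game, and Leonte et al. (2025) applied a spectral condition to random networks. Leonardos et al. (2021) treated zero-sum networks, and Gao and Pavel (2021) treated hypomonotone games, both using relative entropy as a Lyapunov function. Wang (2026) identified the sharp constant for contraction of logit responses and for uniqueness under symmetric interactions. Our Proposition 3.3 follows from these ideas and serves as a benchmark. All these conditions force a unique equilibrium.

Convergence with several equilibria is known for potential games (Coucheney et al., 2015) and $2\times2$ games (Kianercy and Galstyan, 2012). For general systems, the standard tool is contraction of areas (Smith, 1986; Li and Muldowney, 1995), which explains why two eigenvalues should matter. Its application to Hopfield networks by Ofir et al. (2022) bounds singular values of the whole interaction matrix, and $\delta_S$ does not control these. We instead compare trajectories at two independent times, in the spirit of Kružkov's (1970) doubling of variables and the multipliers of Zames and Falb (1968).

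Cycles of logit learning in Rock-Paper-Scissors are well known (Hommes and Ochea, 2012). Our examples use the fact that fast rotation averages growth rates (Crauel et al., 2007). The additional work is to realise the rotation on the edges of a given network while keeping the QRE unique.

## 2 Preliminaries

### 2.1 Game Model

Let $G$ be the adjacency matrix of a connected simple graph on $N\ge2$ agents. Its two largest eigenvalues are $\lambda_1>\lambda_2$, its *spectral gap* is $g=\lambda_1-\lambda_2\le2\lambda_1$, and $v$ is its positive unit eigenvector for $\lambda_1$.

Each agent $k$ has finitely many actions, at least two, and plays a mixed strategy $x_k$. Each edge carries matrices $A^{kl},A^{lk}$, and $A^{kl}=0$ off the edges. We write $A$ for the resulting block matrix. The reward vector of agent $k$ and the *interaction coefficient* are
$$r_k(x)=\sum_lA^{kl}x_l,\qquad \delta_S=\max_{k,l}\|A^{kl}+(A^{lk})^\top\|.$$
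Unmarked norms are Euclidean, or the induced operator norm. The tangent space of the joint strategy space is $W=\bigoplus_kW_k$, where $W_k$ consists of the vectors whose coordinates sum to zero.

Given exploration rates $T_k>0$, a *QRE* is a joint strategy with $x_{ki}\propto\exp(r_{ki}(x)/T_k)$ for every $k$. The QREs form a nonempty compact set of interior strategies.

### 2.2 Learning Model

The Q-Learning dynamics are
$$\frac{\dot x_{ki}}{x_{ki}}=r_{ki}(x)-\langle x_k,r_k(x)\rangle+T_k\sum_jx_{kj}\ln\frac{x_{kj}}{x_{ki}}.\tag{QLD}$$
Throughout, trajectories start in the interior. In the coordinates $y_{ki}=\ln(x_{ki}/x_{k1})$, the equation is $\dot y_k=-T_ky_k$ plus a bounded term. Hence solutions exist for all time, and each forward trajectory stays in a compact subset of the interior.

The interior rest points are the QREs. A QRE is *linearly unstable* if the Jacobian there has an eigenvalue with positive real part.

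### 2.3 Relative Entropy and Monotonicity

Let $\mathrm{KL}(x\|y)=\sum_{k,i}x_{ki}\ln(x_{ki}/y_{ki})$. Put $J(x,y)=\mathrm{KL}(x\|y)+\mathrm{KL}(y\|x)$, and let $J_k$ be agent $k$'s contribution to $J$.

No coordinate of $h_k\in W_k$ exceeds $\|h_k\|_1/2$ in modulus, so $2\|h_k\|^2\le\|h_k\|_1^2$. Pinsker's inequality therefore gives
$$\mathrm{KL}(x\|y)\ge\|x-y\|^2.\tag{1}$$

Let $F_k(x)=T_k\ln x_k-r_k(x)$. With $h=x-y$, define
$$\Gamma(x,y)=-\langle F(x)-F(y),h\rangle=h^\top Ah-\sum_kT_kJ_k(x,y).$$
The regularised game is monotone when $\Gamma\le0$ everywhere. Any two QREs have $\Gamma=0$.

Differentiating along (QLD) gives $\frac{d}{dt}\mathrm{KL}(y\|x(t))=-\langle F(x(t)),x(t)-y\rangle$. So any two solutions satisfy
$$\partial_t\,\mathrm{KL}(y(s)\|x(t))+\partial_s\,\mathrm{KL}(x(t)\|y(s))=\Gamma(x(t),y(s)).\tag{2}$$

## 3 The Convergence Threshold of Q-Learning in Network Games

We first separate the two conclusions of the theorem of Hussain et al. (2023).

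**Definition 3.1 (Thresholds).** Fix $G$ and $\delta>0$. Let $T_{\rm conv}$ be the infimum of those $T>0$ for which every trajectory converges, in every game on $G$ with $\delta_S\le\delta$ and for all rates $T_k\ge T$. Define $T_{\rm uniq}$ in the same way, requiring also that the QRE be unique.

**Theorem 3.2.** *There is an absolute constant $c>0$ such that the following hold for every connected network $G$ and every $\delta>0$.*

*(i) Suppose that*
$$0<T<\frac\delta4\max\Big\{\frac{\lambda_1+\lambda_2}{2},\ \frac{2\lambda_1}{3}\Big\}.$$
*Then there is a game on $G$ with $\delta_S\le\delta$ which, at the common rate $T$, has a unique QRE and in which Lebesgue-almost every trajectory fails to converge.*

*(ii) Suppose that a game on $G$ has $\delta_S\le\delta$ and that, for all $k$,*
$$T_k\ge\frac\delta4\big(\lambda_1-c(\lambda_1-\lambda_2)\big).$$
*Then the game has finitely many QREs, and every trajectory converges to one of them.*

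For comparison, the conjectured 2-norm bound holds with the following sharp constant.

**Proposition 3.3.** *On every connected network, $T_{\rm uniq}=\delta\lambda_1/4$.*

The full proofs are in the Appendix. Here we state the two results on which Theorem 3.2 rests and explain how they are used.

Call a symmetric block matrix $B$ *admissible* if $\|B^{kl}\|\le G_{kl}$ for all $k,l$. For an interior strategy $x$, equip $W$ with the inner product $\langle h,h'\rangle_x=\sum_{k,i}h_{ki}h'_{ki}/x_{ki}$. Let $\mu_1\ge\mu_2$ be the two largest eigenvalues of the form $h^\top Bh$ relative to this inner product. Define
$$\tau(G)=\sup\,(\mu_1+\mu_2),$$
where the supremum is over all numbers of actions, interior $x$ and admissible $B$.

**Theorem 3.4.** *Let $G$ be connected and $\delta>0$.*

*(i) If $0<T<\frac\delta4\tau(G)$, some game on $G$ with $\delta_S\le\delta$ has a unique QRE at the common rate $T$, and this QRE is linearly unstable. Almost every trajectory of this game fails to converge.*

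*(ii) If all $T_k>\frac\delta4\tau(G)$, every game on $G$ with $\delta_S\le\delta$ has a QRE that is not linearly unstable.*

The construction adds zero-sum payoffs that rotate the two leading eigenvectors into each other. Fast rotation removes all equilibria but one, and replaces the two growth rates by their average. Section 4 shows that $\tau(G)\ge\max\{\frac{\lambda_1+\lambda_2}2,\frac23\lambda_1\}$, which gives Theorem 3.2(i).

The second result says that a slight failure of monotonicity in one direction cannot sustain motion.

**Proposition 3.5.** *There is an absolute constant $\gamma\in(0,\frac12]$ with the following property. Let $\Omega$ be the $\omega$-limit set of a trajectory of (QLD). Suppose that a unit vector $u$ and a number $b>0$ satisfy*
$$\Gamma(x,y)\le b\,\big[2(1+\gamma)\langle u,x-y\rangle^2-J(x,y)\big]\qquad\text{for all }x,y\in\Omega.\tag{3}$$
*Then $\Omega$ consists of QREs.*

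To prove this, we integrate (2) over regions of the $(t,s)$-plane. Quadrants show that persistent motion would have to resemble a rapid square wave, and a staircase fitted to its switching times rules this out. To deduce Theorem 3.2(ii), we use the spectral gap to show that all pairs in $\Omega$ that come close to violating monotonicity differ in nearly the same direction.

**Corollary 3.6.** *On every connected network,*
$$c\Big(1-\frac{\lambda_2}{\lambda_1}\Big)\le1-\frac{T_{\rm conv}}{T_{\rm uniq}}\le\frac12\Big(1-\frac{\lambda_2}{\lambda_1}\Big).$$

**Discussion.** On no connected network does the uniqueness threshold equal the convergence threshold. Along a sequence of networks, their ratio tends to one if and only if $\lambda_2/\lambda_1\to1$. Thus monotonicity is asymptotically optimal on long rings. It loses a constant factor on stars, fully connected networks and regular expanders. By Theorem 3.2(i), that factor never exceeds $3/2$.

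## 4 Examples

We now bound $\tau(G)$ and apply the results to the three networks studied by Hussain et al. (2023).

**Two Actions.** Take two actions, uniform $x$ and $B=G\otimes I_2$. Then $\langle h,h\rangle_x=2\|h\|^2$, so $\mu_i=\lambda_i/2$ and $\tau(G)\ge(\lambda_1+\lambda_2)/2$.

**Three Actions.** Take three actions, uniform $x$ and $B=G\otimes I_3$. Up to scale, this is the symmetric part of their Network Sato Game. Each $W_k$ has dimension two, so $\mu_1=\mu_2=\lambda_1/3$ and $\tau(G)\ge2\lambda_1/3$.

**Ring Network.** Reverse the sign of one edge in the two-action example. The signed ring has eigenvalues $2\cos((2j+1)\pi/N)$, the largest of which is double. Hence $\tau(G)\ge2\cos(\pi/N)$.

**Star Network.** Here $\tau(G)=\frac23\sqrt{N-1}$ exactly. The three-action example gives the lower bound.

For the upper bound, let $\kappa$ denote the sum of the two largest eigenvalues, and let $C_k=\operatorname{diag}(x_k)-x_kx_k^\top$. Then $\kappa(C_k)$ is the variance of a planar projection of a random vertex of the simplex. The projected vertices have diameter at most $\sqrt2$. By Jung's theorem they lie in a disc of radius $\sqrt{2/3}$, so $\kappa(C_k)\le2/3$.

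Label the centre $0$ and put $E=\sum_lB^{0l}C_lB^{l0}$. Subadditivity of $\kappa$ gives $\kappa(E)\le\frac23(N-1)$. The positive $\mu_i$ are singular values of $C_0^{1/2}E^{1/2}$. Horn's inequality for singular values of a product, followed by Cauchy–Schwarz, gives
$$\mu_1+\mu_2\le\sqrt{\kappa(C_0)\kappa(E)}\le\tfrac23\sqrt{N-1}.$$

The table lists the resulting rates in units of $\delta$, for $N\ge3$.

| Network | Hussain et al. (2023) | $T_{\rm uniq}$ | $T_{\rm conv}$ at most | $T_{\rm conv}$ at least |
|---|---|---|---|---|
| Ring | $1$ | $\frac12$ | $\frac12-c\sin^2\frac\pi N$ | $\frac12\cos\frac\pi N$ |
| Star | $\frac{N-1}2$ | $\frac{\sqrt{N-1}}4$ | $\frac{(1-c)\sqrt{N-1}}4$ | $\frac{\sqrt{N-1}}6$ |
| Fully connected | $\frac{N-1}2$ | $\frac{N-1}4$ | $\frac{N-1-cN}4$ | $\frac{N-1}6$ |

## 5 Conclusion

For continuous-time Q-Learning on a connected network, the spectral radius sets the exploration needed to guarantee a unique equilibrium. The spectral gap determines, up to absolute constants, how much less is needed to guarantee convergence.

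The exact value of $T_{\rm conv}$ remains open. By Theorem 3.4, any non-convergence above $\frac\delta4\tau(G)$ must coexist with a QRE that is not linearly unstable. We do not know whether this happens, even for two agents, where the rate in question is $\delta/6$.

## References

- Coucheney, P., Gaujal, B., and Mertikopoulos, P. Penalty-regulated dynamics and robust learning procedures in games. *Math. Oper. Res.*, 2015.
- Crauel, H., Damm, T., and Ilchmann, A. Stabilization of linear systems by rotation. *J. Differential Equations*, 2007.
- Gao, B. and Pavel, L. On passivity, reinforcement learning and higher-order learning in multi-agent finite games. *IEEE Trans. Automat. Control*, 2021.
- Hommes, C. and Ochea, M. Multiple equilibria and limit cycles in evolutionary games with logit dynamics. *Games Econ. Behav.*, 2012.
- Hussain, A., Leonte, D., Belardinelli, F., and Piliouras, G. Stability of multi-agent learning: Convergence in network games with many players. arXiv:2307.13922, 2023.
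- Hussain, A., Leonte, D., Belardinelli, F., and Piliouras, G. On the stability of learning in network games with many players. *AAMAS*, 2024.
- Kato, T. *Perturbation Theory for Linear Operators*. Springer, 1966.
- Kianercy, A. and Galstyan, A. Dynamics of Boltzmann Q-learning in two-player two-action games. *Phys. Rev. E*, 2012.
- Kružkov, S. N. First order quasilinear equations in several independent variables. *Mat. Sb.*, 1970.
- Leonardos, S., Piliouras, G., and Spendlove, K. Exploration-exploitation in multi-agent competition: Convergence with bounded rationality. *NeurIPS*, 2021.
- Leonte, D., Hussain, A., Huser, R., Belardinelli, F., and Paccagnan, D. Convergence and connectivity: Dynamics of multi-agent Q-learning in random networks. arXiv:2503.10186, 2025.
- Li, M. Y. and Muldowney, J. S. On R. A. Smith's autonomous convergence theorem. *Rocky Mountain J. Math.*, 1995.
- Łojasiewicz, S. *Ensembles semi-analytiques*. IHÉS, 1965.
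- Ofir, R., Ovseevich, A., and Margaliot, M. Contraction and k-contraction in Lurie systems with applications to networked systems. arXiv:2212.13440, 2022.
- Shub, M. *Global Stability of Dynamical Systems*. Springer, 1987.
- Smith, R. A. Some applications of Hausdorff dimension inequalities for ordinary differential equations. *Proc. Roy. Soc. Edinburgh A*, 1986.
- Wang, T. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.
- Zames, G. and Falb, P. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

## A Proof of Theorem 3.4

**Preliminaries.** Multiplying all payoffs and rates by the same positive number only rescales time, so we take $\delta=4$ throughout the Appendix. Then $\delta_S\le4$ means that $B=(A+A^\top)/4$ is admissible. For admissible $B$,
$$h^\top Bh\le\sum_{k,l}G_{kl}\|h_k\|\|h_l\|\le\lambda_1\|h\|^2.\tag{4}$$
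Cauchy–Schwarz gives $\langle h,h\rangle_x\ge\sum_k\|h_k\|_1^2\ge2\|h\|^2$ on $W$, so $\mu_1\le\lambda_1/2$.

In the notation of Section 4, (QLD) reads $\dot x_k=-C_kF_k(x)$. At a QRE $x$, its Jacobian $\mathcal J:W\to W$ therefore satisfies
$$\langle h',\mathcal Jh\rangle_x=h'^\top Ah-\sum_kT_k\langle h'_k,h_k\rangle_x.\tag{5}$$

**Proof of (i).** Since $\tau(G)\ge2\lambda_1/3$, we can choose $x$ and $B$ with $\mu_1+\mu_2>\max\{T,\lambda_1/2\}$. Then $\mu_2>0$. Let $f,f'$ be corresponding orthonormal eigenvectors. If $G$ is bipartite, each of $f,f',v$ has equal squared norm on the two sides, because its eigenvalue is nonzero.

*Step 1: rare actions.* Add actions until every agent has the same large number of them, and extend $B$ by zero. Let $\bar x_k$ equal $(1-\varepsilon)x_k$ on the old actions and spread mass $\varepsilon$ evenly over the new ones. From now on, orthogonality and adjoints refer to $\langle\cdot,\cdot\rangle_{\bar x}$. Multiply $f,f'$ by $\sqrt{1-\varepsilon}$ to make them orthonormal again, and fix $\varepsilon>0$ so small that
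$$f^\top Bf+f'^\top Bf'=(1-\varepsilon)(\mu_1+\mu_2)>T.\tag{6}$$

Let $Z_k\subset W_k$ consist of the vectors supported on new actions. They are annihilated by $B$ and orthogonal to $f_k,f'_k$. Choose an isometric embedding $E_k:\mathbb R^2\to Z_k$, and put $V_k=Z_k^\perp\oplus E_k\mathbb R^2\subset W_k$.

The dimension of $V_k$ does not depend on the number of added actions. We may therefore choose, for each $k$, a neighbour $\nu(k)$ and an isometric copy $V'_k\subset Z_{\nu(k)}$ of $V_k$, with all the spaces $V_k,V'_k$ mutually orthogonal. Write $V=\bigoplus V_k$, $V'=\bigoplus V'_k$ and $W=V\oplus V'\oplus V''$ orthogonally. Then $BV''=0$.

*Step 2: a rotation supported on the edges.* For $\zeta>0$ define
$$X_k=[f_k,f'_k]+\zeta v_kE_k:\mathbb R^2\to V_k,\qquad P_k=X_k^*X_k,\qquad R=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Each $P_k$ is positive definite, and $\sum_kP_k=(1+\zeta^2)I$. We claim that there are $2\times2$ matrices $M^{kl}$, vanishing off the edges, with
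$$M^{lk}=-(M^{kl})^\top,\qquad\sum_lM^{kl}=P_kR.$$
Write $M^{kl}=\Sigma^{kl}+w_{kl}R$, where $\Sigma^{kl}=-\Sigma^{lk}$ is a symmetric matrix and $w_{kl}=w_{lk}$ is a scalar.

The symmetric parts of the matrices $P_kR$ sum to zero. So they are the divergence of a flow $\Sigma$ on a spanning tree.

The antisymmetric parts require $\sum_lw_{kl}=\frac12\operatorname{tr}P_k$. This system is solvable provided that $\sum_ky_k\operatorname{tr}P_k=0$ whenever $y_k+y_l=0$ on every edge. A nonzero such $y$ exists only if $G$ is bipartite, and it then takes opposite constant values on the two sides. The balance of $f,f',v$ gives the required identity, proving the claim.

Set $K_0^{kl}=X_kP_k^{-1}M^{kl}P_l^{-1}X_l^*$. This defines a skew-adjoint operator on $V$, supported on the edges, with $K_0X=XR$. Hence $\xi=X(1,-i)^\top$ satisfies $K_0\xi=i\xi$.

Identifying $V'$ with $V$, define
$$K=\begin{pmatrix}K_0&\zeta I\\-\zeta I&0\end{pmatrix}\text{ on }V\oplus V',\qquad K=0\text{ on }V''.$$
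This operator is skew-adjoint and supported on the edges, and its kernel is exactly $V''$. Let $\omega>1$ solve $\omega=1+\zeta^2/\omega$. Then $(\xi,i\zeta\xi/\omega)$ is an eigenvector of $K$ with eigenvalue $i\omega$, and it tends to $f-if'$ as $\zeta\to0$. By (6), we can fix $\zeta$ so that its Rayleigh quotient for the form $2B$ exceeds $T$.

*Step 3: the game.* Let $\tilde K$ be an antisymmetric block matrix, supported on the edges, with $h'^\top\tilde Kh=\langle h',Kh\rangle_{\bar x}$ on $W$. Put $A=2B+\Lambda\tilde K$, where $\Lambda$ will be large. Then $\delta_S\le4$.

For each $k$, add $\beta_k\mathbf 1^\top$ to $A^{k\nu(k)}$ and subtract its transpose from $A^{\nu(k)k}$. This changes neither $\delta_S$ nor the bilinear form of $A$ on $W$. Modulo multiples of $\mathbf 1$, its only effect on rewards is to add $\beta_k$ to $r_k$. Choose the vectors $\beta_k$ so that $\bar x$ is a QRE.

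*Step 4: uniqueness.* Constants in this step do not depend on $\Lambda$. Let $y$ be a QRE and $h=y-\bar x$. Since $\Gamma(y,\bar x)=0$,
$$2T\|h\|^2\le TJ(y,\bar x)=2h^\top Bh.\tag{7}$$
This bounds $\mathrm{KL}(\bar x\|y)$, so the coordinates of $y$ are bounded away from zero. Consequently $\|\ln y-\ln\bar x\|=O(\|h\|)$. Subtracting the two QRE equations gives, for all $h'\in W$,
$$\Lambda\langle h',Kh\rangle_{\bar x}=T\,h'^\top(\ln y-\ln\bar x)-2h'^\top Bh.$$
Thus $h$ lies within $O(\|h\|/\Lambda)$ of $\ker K=V''$. Since $BV''=0$, the right side of (7) is $O(\|h\|^2/\Lambda)$. For large $\Lambda$ this forces $h=0$.

*Step 5: instability.* By (5), $\mathcal J=\Lambda K+2\hat B-TI$, where $\hat B$ is the self-adjoint operator representing $B$. We apply first-order perturbation theory to the semisimple eigenvalue $i\omega$ of $K$ (Kato, 1966, Chapter II). It gives eigenvalues $i\Lambda\omega+\sigma-T+o(1)$ of $\mathcal J$, where $\sigma$ ranges over the eigenvalues of the compression of $2\hat B$ to $\ker(K-i\omega)$. By Step 2, some $\sigma$ exceeds $T$. So $\bar x$ is linearly unstable for large $\Lambda$.

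By the centre-stable manifold theorem (Shub, 1987, Theorem III.7), the points whose forward orbits stay sufficiently near $\bar x$ lie in a $C^1$ disc of positive codimension. A convergent trajectory must converge to $\bar x$, and hence lies in this disc at some integer time. The initial conditions of such trajectories form a null set. ∎

**Proof of (ii).** By Ky Fan's inequality, the real parts of any two eigenvalues of an operator sum to at most the sum of the two largest eigenvalues of its self-adjoint part. At a QRE, (5) bounds the latter by $2\tau(G)-2\min_kT_k<0$. A linearly unstable QRE therefore has one simple positive eigenvalue, and all its other eigenvalues have negative real part. In particular, $\det(-\mathcal J)<0$.

In the coordinates of Section 2.2, the negative of the vector field has degree $1$ on a large ball. Its zeros cannot all be nondegenerate with index $-1$. ∎

## B Proof of Proposition 3.5

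**Preliminaries.** Suppose that (3) holds with some $\gamma\in(0,\frac12]$, and that $\Omega$ contains a point that is not a QRE. We derive several inequalities and then show that they are inconsistent for small $\gamma$.

The set $\Omega$ is compact and invariant in both time directions. For $x\in\Omega$, let $x(t)$ be the orbit with $x(0)=x$. Rescale time so that the right side of (2) becomes $\Gamma/b$, and put $m(x)=\langle u,x\rangle$. By (2) and (3), the planar vector field
$$e^{t+s}\big(\mathrm{KL}(y(s)\|x(t)),\ \mathrm{KL}(x(t)\|y(s))\big)$$
has divergence at most $2(1+\gamma)e^{t+s}(m(x(t))-m(y(s)))^2$.

Let $D$ be a finite union of quadrants $(-\infty,t']\times(-\infty,s']$. Its outward normals are $(1,0)$ and $(0,1)$, and the field decays exponentially at infinity in $D$. The divergence theorem and (1) give
$$\int_{\partial D}e^{t+s}\big(m(x(t))-m(y(s))\big)^2\,d\ell\le2(1+\gamma)\iint_De^{t+s}\big(m(x(t))-m(y(s))\big)^2\,dt\,ds.\tag{8}$$

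If $m$ is constant along an orbit, the same calculation with $x=y$ shows that the flux out of every quadrant is zero. The relative entropies then vanish, so the orbit is a rest point. Hence $m$ is nonconstant along some orbit in $\Omega$.

Define continuous functions on $\Omega$ by
$$a(x)=\int_{-\infty}^0e^tm(x(t))\,dt,\qquad w(x)=\int_{-\infty}^0e^t\big(m(x(t))-a(x)\big)^2dt,$$
$$p=m-a,\qquad d=(1+2\gamma)w-p^2.$$
Along orbits,
$$\dot a=p,\qquad\dot w=p^2-w=2\gamma w-d.\tag{9}$$
Inequality (8) is preserved by affine changes of $m$, so we may assume that $\max_\Omega w=1$.

Take $D=(-\infty,0]^2$ in (8), and write $H=a(x)-a(y)$. We obtain
$$(H+p(x))^2+w(y)+(H-p(y))^2+w(x)\le2(1+\gamma)\big(H^2+w(x)+w(y)\big),$$
which rearranges to
$$2H\big(p(x)-p(y)\big)\le2\gamma H^2+d(x)+d(y).\tag{10}$$
Setting $x=y$ gives $d\ge0$. It follows that $d\le2$ and $p^2\le2$.

**Lemma B.1.** *If $x\in\Omega$, $H>0$ and $a(x)>\min_\Omega a+H$, then $p(x)\le\gamma H+2/H$.*

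*Proof.* Let $z(t)$ be the trajectory whose limit set is $\Omega$, and put $\alpha(t)=\int_0^te^{s-t}m(z(s))\,ds$. If $t_n\to\infty$ and $z(t_n)\to y$, then continuity of the flow and dominated convergence give $\alpha(t_n)\to a(y)$ and $\dot\alpha(t_n)\to p(y)$.

So $\alpha$ approaches both $\min_\Omega a$ and $\max_\Omega a$ at arbitrarily late times. It therefore takes the value $a(x)-H$ with $\dot\alpha\le0$ at arbitrarily late times. A subsequential limit gives $y\in\Omega$ with $a(y)=a(x)-H$ and $p(y)\le0$. Now apply (10). ∎

**Proof of Proposition 3.5.** If no suitable constant exists, there is a sequence of systems as above with $\gamma_n\to0$. In the $n$th system, take an orbit with $w=1$ at time $0$. Write $m_n,a_n,p_n,w_n,d_n$ for the values along this orbit, and shift $m$ so that $a_n(0)=0$.

*Step 1: $|p_n|$ tends to one.* For $L>0$ and $t\le0$, equation (9) and $w_n\le1$ give
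$$\int_{-L}^0d_n\le2\gamma_nL,\qquad e^{2\gamma_nt}\le w_n(t)\le1.\tag{11}$$
So on bounded intervals of $(-\infty,0]$, we have $w_n\to1$ uniformly and $p_n^2\to1$ in $L^1$. The functions $a_n$ are $\sqrt2$-Lipschitz. Passing to a subsequence, they converge locally uniformly on $(-\infty,0]$ to a function $a_\infty$.

*Step 2: $a_\infty$ is zero.* Fix $\ell>0$. By (9) and (10),
$$\frac d{dt}\big(a_n(t)-a_n(t-\ell)\big)^2\le4\gamma_n\ell^2+d_n(t)+d_n(t-\ell).$$
Integrating and using (11), we find that $|a_\infty(t)-a_\infty(t-\ell)|$ is nonincreasing on $t\le0$.

Suppose that $a_\infty(t_*)-a_\infty(t_*-\ell)=\sigma\ne0$. Replacing $m$ by $-m$ if necessary, take $\sigma>0$. By continuity, this increment is at least $\sigma$ at all earlier times. So $a_\infty$ is unbounded below, and the minimum of $a$ in the $n$th system tends to $-\infty$.

For any fixed $H>0$ and all large $n$, Lemma B.1 now gives $p_n\le\gamma_nH+2/H$ on $[t_*-\ell,t_*]$. Hence $\sigma\le2\ell/H$ for every $H$, a contradiction. Thus $a_\infty\equiv0$.

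*Step 3: rapid switching.* On $[-1,0]$, the functions $m_n=a_n+\dot a_n$ are uniformly bounded, and $|m_n|\to1$ in measure. Also $\int_Im_n\to0$ for every subinterval $I$. Fix $\theta=9/10$. It follows that, for large $n$, any fixed subinterval of positive length contains points with $m_n>\theta$ and points with $m_n<-\theta$.

Suppress $n$ in the notation for the following times. Let $t_0$ be the first time in $[-1,0]$ at which $m_n=\theta$. Let $t_{j+1}$ be the first time after $t_j$ at which $m_n=(-1)^{j+1}\theta$. By uniform continuity of $m_n$, only finitely many of these lie in $[-1,0]$. Let $q$ be the largest even index among them. Then $t_0\to-1$, $t_q\to0$, and
$$m_n(t_j)=(-1)^j\theta,\qquad(-1)^jm_n\ge-\theta\ \text{ on }[t_j,t_{j+1}].\tag{12}$$

*Step 4: the staircase.* Apply (8), with both orbits equal to the chosen one, to
$$D=\bigcup_{j=0}^q(-\infty,t_j]\times(-\infty,t_{q-j}].$$
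Its vertical boundary is $t=\phi(s)$, where $\phi=t_q$ on $(-\infty,t_0]$ and $\phi=t_{q-j-1}$ on $(t_j,t_{j+1}]$. By symmetry, the horizontal boundary contributes the same amount. Integrating over $t$ on the right of (8) yields
$$\int_{-\infty}^{t_q}e^{s+\phi}\Big\{\big(m_n(\phi)-m_n(s)\big)^2-(1+\gamma_n)\Big[w_n(\phi)+\big(a_n(\phi)-m_n(s)\big)^2\Big]\Big\}\,ds\le0.\tag{13}$$

The part with $s\le t_0$ equals
$$e^{t_0+t_q}\Big\{(\theta-a_n(t_0))^2+w_n(t_0)-(1+\gamma_n)\big[w_n(t_q)+w_n(t_0)+(a_n(t_q)-a_n(t_0))^2\big]\Big\},$$
which tends to $e^{-1}(\theta^2-1)$.

For $s\in(t_j,t_{j+1}]$ we have $m_n(\phi(s))=(-1)^{j+1}\theta$, because $q$ is even. By (12), $m_n(s)$ has the opposite sign whenever $|m_n(s)|>\theta$. So on $[t_0,t_q]$ the expression in braces in (13) is uniformly bounded and tends in measure to $(1+\theta)^2-2$. Its weight lies in $[e^{-2},1]$.

The lower limit of the left side of (13) is therefore at least $1.61e^{-2}-0.19e^{-1}>0$, a contradiction. ∎

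## C Proofs of Theorem 3.2(ii) and Proposition 3.3

**Preliminaries.** All implied constants in this section are absolute. We first describe when the bound $J\ge2\|x-y\|^2$ is nearly attained by one agent.

**Lemma C.1.** *Let $x\ne y$ be interior points of one simplex, and let $h=x-y$. Then $J(x,y)>2\|h\|^2$. If $J(x,y)\le2(1+\varepsilon)\|h\|^2$ with $\varepsilon\le1$, there are actions $i\ne j$ such that*

- *both $x$ and $y$ are within $O(\sqrt\varepsilon)$ of $(e_i+e_j)/2$;*
- *$h/\|h\|$ is within $O(\sqrt\varepsilon)$ of $(e_i-e_j)/\sqrt2$.*

*Proof.* Let $\pi=|h|/\|h\|_1$ and $z(t)=y+th$. Then
$$J=\int_0^1\sum_i\frac{h_i^2}{z_i}\,dt=\|h\|_1^2\Big(1+\int_0^1\sum_i\frac{(\pi_i-z_i)^2}{z_i}\,dt\Big).$$
Since $z_i\le1$, the last integral is at least $\frac16(\|\pi-x\|^2+\|\pi-y\|^2)$, which is positive.

Let $i$ and $j$ index the largest and smallest coordinates of $h$. The positive and the negative coordinates each carry $\pi$-mass $1/2$, so
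$$2\|h\|^2\le(\pi_i+\pi_j)\|h\|_1^2\le\|h\|_1^2.$$
This proves the strict inequality. Under the further hypothesis, the two displays give $\|\pi-x\|^2+\|\pi-y\|^2\le6\varepsilon$ and $\pi_i+\pi_j\ge1-\varepsilon$. Since $\pi_i,\pi_j\le1/2$, both conclusions follow. ∎

Next, put $\mathcal L(h)=\lambda_1\|h\|^2-h^\top Bh$, a nonnegative quadratic form. With $\rho=(\|h_k\|)_k$, the first inequality in (4) gives $\mathcal L(h)\ge g(\|\rho\|^2-\langle\rho,v\rangle^2)$. Because $\langle\rho,v\rangle\ge0$, it follows that
$$\sum_k\big(\|h_k\|-v_k\|h\|\big)^2\le\frac2g\mathcal L(h).\tag{14}$$

**Proof of Theorem 3.2(ii).** Let $\gamma$ be as in Proposition 3.5. Let $\eta\in(0,1/8]$ be a sufficiently small absolute constant, and put $c=\eta\gamma/2$. Assume that all $T_k\ge\lambda_1-cg$. For $h=x-y$, inequalities (1) and (4) give
$$\Gamma(x,y)\le2h^\top Bh-(\lambda_1-cg)J\le cgJ.\tag{15}$$

Call a pair $x\ne y$ *tight* if $\Gamma(x,y)\ge-\eta gJ(x,y)$. For a tight pair, the first inequality in (15) gives
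$$\lambda_1\big(J-2\|h\|^2\big)+2\mathcal L(h)\le2\eta gJ.$$
Both terms on the left are nonnegative and $g\le2\lambda_1$. Therefore
$$J\le4\|h\|^2,\qquad J-2\|h\|^2\le16\eta\|h\|^2,\qquad\mathcal L(h)\le4\eta g\|h\|^2.\tag{16}$$

*Step 1: a reference pair.* Let $\Omega$ be the limit set of a trajectory, let $\mathcal Q$ be the set of QREs, and put $Y=\Omega\cup\mathcal Q$. Fix $\bar x\in\mathcal Q$. If $Y=\{\bar x\}$, there is nothing to prove.

Otherwise, let $x'$ maximise $\mathrm{KL}(\bar x\|\cdot)$ on the compact invariant set $Y$. The derivative of this function along the orbit vanishes at $x'$, so (2) gives $\Gamma(x',\bar x)=0$. Thus $(x',\bar x)$ is tight. Put $h'=x'-\bar x$ and $u'=h'/\|h'\|$. By (1) and (16), every $x\in Y$ satisfies
$$\|x-\bar x\|^2\le\mathrm{KL}(\bar x\|x')\le4\|h'\|^2.\tag{17}$$

*Step 2: tight pairs are nearly parallel.* Let $x,y\in Y$ be a tight pair, with $h=x-y$ and $u=h/\|h\|$. We claim that $\|u\pm u'\|=O(\sqrt\eta)$ for one choice of sign. Consider the following seven nonnegative sequences indexed by $k$:

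- $(\|f_k\|-v_k\|f\|)^2$, for each $f\in\{u,u',u+u',u-u'\}$;
- $(J_k(x,y)-2\|h_k\|^2)/\|h\|^2$ and $(J_k(x',\bar x)-2\|h'_k\|^2)/\|h'\|^2$;
- $\|x_k-\bar x_k\|^2/\|h'\|^2$.

The first six have sum $O(\eta)$, by (14), (16) and the bound $\mathcal L(u\pm u')\le2\mathcal L(u)+2\mathcal L(u')$. The last has sum at most $4$, by (17). Normalise each nonzero sequence to have sum one, and add them. Since $\sum_kv_k^2=1$, there is an agent $k$ at which each sequence is at most $7v_k^2$ times its sum.

For this agent, both $\|u_k\|$ and $\|u'_k\|$ equal $v_k(1+O(\sqrt\eta))$. So Lemma C.1 applies, with $\varepsilon=O(\eta)$, to $(x_k,y_k)$ and to $(x'_k,\bar x_k)$. In particular $\|h'_k\|=O(\sqrt\eta)$. The seventh sequence then gives
$$\|x_k-\bar x_k\|=O(v_k\|h'\|)=O(\|h'_k\|)=O(\sqrt\eta).$$

Distinct midpoints $(e_i+e_j)/2$ are at least $1/\sqrt2$ apart. For small $\eta$, the two applications of Lemma C.1 therefore select the same unordered pair of actions. Hence $\|u_k\pm u'_k\|=O(\sqrt\eta)\,v_k$ for one choice of sign. The sequence for $f=u\pm u'$ now gives
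$$v_k\|u\pm u'\|\le\|u_k\pm u'_k\|+O(\sqrt\eta)\,v_k=O(\sqrt\eta)\,v_k,$$
which proves the claim.

*Step 3: the limit set consists of QREs.* By Step 2 and (16), every tight pair in $Y$ satisfies $2\langle u',h\rangle^2\ge(1-O(\eta))J$. We choose $\eta$ small enough that this implies
$$2(1+\gamma)\langle u',h\rangle^2-J\ge\frac\gamma2J.\tag{18}$$
Take $b=\eta g$ and the unit vector $u'$. For tight pairs, (3) follows from (15), (18) and $cg=b\gamma/2$. For all other pairs it follows from $\Gamma\le-bJ$. Proposition 3.5 gives $\Omega\subset\mathcal Q$.

*Step 4: there are finitely many QREs.* Any two distinct QREs form a tight pair. So, by (18), $m=\langle u',\cdot\rangle$ is injective on $\mathcal Q$. Suppose that $\mathcal Q$ is infinite, and let $z$ maximise $m$ among its accumulation points.

We use the curve selection lemma (Łojasiewicz, 1965): a non-isolated point of the zero set of a real analytic map lies on a nonconstant analytic curve contained in that set. Choose such a curve $\psi$ in $\mathcal Q$, with $\psi(0)=z$, for which the order of vanishing $q$ of $m(\psi(t))-m(z)$ is least. After an analytic change of parameter, this function is $\pm t^q$.

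If $q$ were even, injectivity would give $\psi(t)=\psi(-t)$. Then $\psi(t)=\tilde\psi(t^2)$ for an analytic curve $\tilde\psi$, which lies in $\mathcal Q$ by the identity theorem and has order $q/2$. So $q$ is odd. But then $\psi$ passes through accumulation points of $\mathcal Q$ with $m>m(z)$, a contradiction.

Thus $\mathcal Q$ is finite. Since $\Omega\subset\mathcal Q$ is connected, it is a single point. ∎

**Proof of Proposition 3.3.** Suppose that all $T_k\ge\lambda_1$. By (4) and Lemma C.1, $\Gamma(x,y)\le\lambda_1(2\|x-y\|^2-J)<0$ whenever $x\ne y$. So the QRE is unique, and Theorem 3.2(ii) gives convergence.

For a common rate $T<\lambda_1$, take the coordination game with $A^{kl}=2I_2$ on every edge, which has $\delta_S=4$. With $z_k=x_{k1}-x_{k2}$, the QRE equation is the mean-field Ising equation $z=\tanh(Gz/T)$, and $z=0$ is a solution. For small $\varepsilon>0$, we have $\tanh(\varepsilon Gv/T)\ge\varepsilon v$ in every coordinate. Iterating this bounded increasing map from $\varepsilon v$ produces a second, positive solution. ∎
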